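# Project Scheduling with Network Recourse via Few Rounds of Flow Problems

Claude

*Autonomous unpublished manuscript*

**Summary:** Cleef and Gaul solve the two-stage project scheduling problem with simple recourse by finitely many flow problems whose dimension does not depend on the number $r$ of realizations. Here this is extended to complete network recourse, in which delays propagate and the project may be rescheduled, and finiteness is replaced by a logarithmic bound. The horizon is bounded, the time data are arbitrary real numbers, and the probability-weighted cost rates of each realization are scaled to integers with sum at most $c$. A randomized procedure finds and certifies an exact optimum in $O(\log rc)$ rounds, whatever the number of events. Each round reads the realizations once and solves flow problems of dimension independent of $r$. If the realizations are listed in random order, the dependence of the number of readings on $r$ drops to $O(\log\log r)$. An example shows that the logarithmic bound fails for general linear recourse.

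## 1. Introduction

Let a project be given by a finite acyclic digraph whose arcs are the activities and whose $n$ vertices are the events. Times for the events must be fixed before the random activity-completion-times are known. Once a realization has been observed, the plan is repaired at some cost. The sum of the planning costs and the expected repair costs is to be minimized.

Without randomness this is the dual of a flow problem, see FULKERSON (1961). CLEEF/GAUL (1982) treat *simple recourse*, where each deviation is paid for on its own activity and has no effect on the others. For rational data they reach the optimum by a finite sequence of flow problems whose dimension is independent of the number $r$ of realizations. They give no bound on the length of the sequence. Simple recourse makes the objective separable, and for separable objectives a logarithmic number of subproblems follows from the scaling method of HOCHBAUM/SHANTHIKUMAR (1990).

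Separability is lost as soon as a late activity delays its successors, as in BEGEN/QUEYRANNE (2011) or MOUNTAKIS/KLOS/WITTEVEEN (2017). The problem is then still the dual of one flow problem. For integer data the fast algorithms of CHEN et al. (2022) and WICE (2026) apply, but the dimension is proportional to $r$.

Decomposition methods avoid this large problem by alternating between a small master problem and a *sweep*, that is, one reading of the list of realizations. The L-shaped method of VAN SLYKE/WETS (1969) and the partition method of SONG/LUEDTKE (2015) are of this kind. The bounds known to me for exact or highly accurate solutions grow polynomially with the dimension. The cutting plane method of VAIDYA (1996) needs a number of sweeps proportional to $n$ times a logarithm. For linear programs with $n$ variables and $r$ constraints, ASSADI/KARPOV/ZHANG (2019) need $O(np)$ sweeps with storage about $r^{1/p}n^{O(1)}$. For flow problems, VAN DEN BRAND/SONG/WENG (2026) need a number of sweeps about the square root of the total number of vertices.

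The main result of this paper, theorem 3, removes the dimension from the number of sweeps for every complete recourse that can be described by a network. Let the weighted cost rates of each realization be integers with sum at most $c$. For any $\rho\ge4$,
$$\lceil\log_\rho(rc)\rceil+1$$
rounds of one sweep each give an exact optimum with any prescribed probability below one. Every flow problem solved contains only $O(\rho^2n^3\log n)$ realizations. Neither bound depends on the time data. For realizations listed in random order, as arises with empirical distributions, theorem 4 lowers the dependence of the number of sweeps on $r$ to $O(\log\log r)$.

The subproblems are larger than those of Cleef and Gaul, and the procedure is randomized. No gain in running time over solving the one large flow problem is claimed.

Several ideas are borrowed.

- For $n=2$ the problem contains the computation of a median. Enclosing a median by means of samples is due to FLOYD/RIVEST (1975), multi-sweep selection to MUNRO/PATERSON (1980), and the $\log\log r$ bound for random order to GUHA/McGREGOR (2009). PORTNOY/KOENKER (1997) use a related reduction in quantile regression.
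- Correcting a sampled objective by a linear term is familiar from smooth optimization, see SHAMIR/SREBRO/ZHANG (2014).
- Sampling by importance follows LANGBERG/SCHULMAN (2010). KENNETH/KRAUTHGAMER (2024) use it to approximate sums of submodular functions.
- Lemmas 1 and 3 are monotonicity statements of the kind found in TOPKIS (1978), GRANOT/VEINOTT (1985) and MUROTA (2003). They are proved here in the form needed.

The new point is that $n$ suitably chosen schedules can play the part of the two end points of an interval. They confine the marginal costs of all realizations at once, and a sample of size independent of $r$ suffices to tighten them.

Section 2 states the model and section 3 gives an optimality condition. Section 4 constructs the sequence of flow problems. Section 5 treats empirical distributions. Section 6 contains examples, including those which show the limits of the result.

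## 2. Formulation of the Problem

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of planned events. A *schedule* is a vector $\pi\in\mathbb R^V$.

For $k=0,\dots,r$ let $D_k$ be a digraph with vertex set $V\cup W_k$. The sets $W_k$ are disjoint from $V$ and from each other, and $W_0=\varnothing$. Every arc $z=(i,j)$ has a *lag* $\tau_z\in\mathbb R$ and a *rate* $u_z\ge0$. It requests that $j$ take place at least $\tau_z$ after $i$, and it charges $u_z$ per unit of shortfall. With $x_+=\max\{x,0\}$ put
$$f_k(\pi)=\min\Big\{\sum_{z=(i,j)\text{ in }D_k}u_z\,(t_i+\tau_z-t_j)_+\ \Big|\ t\in\mathbb R^{V\cup W_k},\ t_i=\pi_i\text{ for }i\in V\Big\}.\tag{1}$$

The network $D_0$ describes the first stage. Its rates may be $+\infty$, which expresses hard constraints. It is assumed that these constraints are feasible and bound all differences $\pi_j-\pi_i$, as a project deadline does.

For $k\ge1$ the network $D_k$ describes the recourse in realization $k$, and its rates include the probability of that realization as a factor. These rates are finite. Let $m\ge n$ bound the number of arcs, and $c\ge1$ the sum of the rates, of each $D_k$ with $k\ge1$. Let $r\ge2$. The problem is
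$$F(\pi)=h\cdot\pi+\sum_{k=0}^rf_k(\pi)=\text{Min!}\tag{2}$$
where $h\in\mathbb R^V$ has coordinate sum zero. A minimizer exists.

A *flow* in $D_k$ is a vector $w$ with $0\le w\le u$ which is conserved at the vertices of $W_k$. Let $g(w)\in\mathbb R^V$ be its vector of net outflows at $V$. This vector has coordinate sum zero. Linear programming duality gives, wherever $f_k$ is finite,
$$f_k(\pi)=\max\{\tau\cdot w+g(w)\cdot\pi\mid w\text{ is a flow in }D_k\},\tag{3}$$
and the subdifferential $\partial f_k(\pi)$ consists of the vectors $g(w)$ of the maximizers.

In the same way, the dual of (2) is to maximize $\tau\cdot w$ over the flows in $D_0\cup\dots\cup D_r$ with net outflow $-h$ at $V$. A schedule and such a flow are both optimal if and only if every part of the flow is a maximizer in (3). Thus any problem of the form (2) is solved by one minimum cost flow computation, and it will be called a *flow problem*. Its dimension is governed by the number of realizations it contains.

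**Simple recourse.** In the model of Cleef and Gaul, an activity $x=(i,j)$ with planned duration $d\in[y_x^0,y_x]$ costs, up to a constant,
$$(q_x^++q_x^-)\,\mathsf E(Y_x-d)_++(o_x-q_x^-)(y_x-d).$$
Both coefficients are non-negative by their assumptions, and $Y_x\le y_x$. For deterministic activities put $q_x^\pm=0$. Hence $d=\min\{y_x,\pi_j-\pi_i\}$ is optimal.

Put into $D_0$ two arcs $(i,j)$, with lags $y_x^0$ and $y_x$ and rates $\infty$ and $o_x-q_x^-$. The deadline $\lambda$ is a hard arc of lag $-\lambda$ from the last event to the first. Each value $y$ of $Y_x$ gives a network with one arc $(i,j)$ of lag $y$ and rate $(q_x^++q_x^-)\mathsf P(Y_x=y)$. So their problem is a case of (2) with all $W_k$ empty.

**Propagating delays.** Let $k$ be a joint realization of all activity-completion-times, which may be dependent. Let $W_k$ contain a copy $i'$ of every event $i$, representing its actual time. An activity becomes an arc $(i',j')$ whose lag is its realized duration and whose rate is the price of speeding it up. Arcs $(i',i)$ and $(i,i')$ charge for lateness and earliness against the plan.

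Hard constraints may also be used in $D_k$, provided the recourse is *complete*, i.e. $f_k$ is finite everywhere. In that case no path of hard arcs joins two distinct vertices of $V$, and no cycle of hard arcs has positive lag. After removing such cycles, a maximizer in (3) splits into paths and cycles which all contain an arc of finite rate. So each infinite rate may be replaced by the sum of the finite rates of $D_k$ without changing $f_k$.

In theorems 3 and 4 the rates of $D_1,\dots,D_r$ are integers. For rational probabilities and prices this is reached by scaling. For an empirical distribution of $r$ observations with integer prices at most $q$, multiplying the objective by $r$ gives $c\le m^2q$. The lags and the rates of $D_0$ may be any real numbers, and arithmetic on them is taken to be exact.

## 3. Optimality Condition

Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum, $e_j$ the unit vectors, and $\mathbf 1$ their sum. Every function $f$ of the form (1) or (2) is convex and polyhedral and satisfies
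$$f(\pi\wedge\pi')+f(\pi\vee\pi')\le f(\pi)+f(\pi'),\qquad f(\pi+t\mathbf 1)=f(\pi).\tag{4}$$
Indeed, (4) holds for every convex function of a difference of two coordinates, for $h\cdot\pi$, and for sums. It survives the minimization in (1), because the minimum and maximum of two extensions of $\pi,\pi'$ extend $\pi\wedge\pi'$ and $\pi\vee\pi'$.

For $j\in V$ define the transitive relation
$$\pi\preceq_j\pi'\iff\pi_l-\pi_j\le\pi'_l-\pi'_j\quad\text{for all }l\in V .$$
Write $\partial_j^-$ and $\partial_j^+$ for the left and right partial derivatives.

**Lemma 1:** *Let $f$ be convex and satisfy* (4).

(a) *If $g\in\partial f(\pi)$, $g'\in\partial f(\pi')$ and $g_l<g'_l$ for all $l\ne j$, then $\pi\preceq_j\pi'$.*

(b) *If $f$ is finite and $\pi\preceq_j\pi'$, then $\partial_j^-f(\pi)\ge\partial_j^-f(\pi')$ and $\partial_j^+f(\pi)\ge\partial_j^+f(\pi')$.*

**Proof:** One may assume $\pi_j=\pi'_j=0$.

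(a) Put $d=(\pi-\pi')_+$, so that $\pi\wedge\pi'=\pi-d$ and $\pi\vee\pi'=\pi'+d$. The subgradient inequalities and (4) give $(g'-g)\cdot d\le0$. Since $d\ge0$ and $d_j=0$, it follows that $d=0$.

(b) Now $\pi\le\pi'$. For $t>0$ apply (4) to the pair $\pi,\ \pi'-te_j$ and to the pair $\pi+te_j,\ \pi'$. This gives
$$f(\pi')-f(\pi'-te_j)\le f(\pi)-f(\pi-te_j),\qquad f(\pi'+te_j)-f(\pi')\le f(\pi+te_j)-f(\pi).$$
Divide by $t$ and let $t\to0$. ∎

Let $v=(v^1,\dots,v^n)$ be any family of schedules, not necessarily feasible. It determines the closed convex region
$$P(v)=\{\pi\mid\pi\preceq_jv^j\text{ for all }j\in V\}.$$
A *sweep at $v$* computes, for each $k\ge1$,
$$\ell^k_j=\partial_j^-f_k(v^j)\quad(j\in V),\qquad a_k=-\sum_{j\in V}\ell_j^k .\tag{5}$$
The numbers $\partial_j^\pm f_k(v^j)$ are the extreme values of $g_j(w)$ over the maximizers in (3). They are found by flow computations in $D_k$ alone, and they are integers if the rates of $D_k$ are.

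Lemma 1 (b) yields
$$g\ge\ell^k\quad\text{and}\quad\sum_{j\in V}(g_j-\ell^k_j)=a_k\qquad\text{for all }\pi\in P(v),\ g\in\partial f_k(\pi).\tag{6}$$
So the single number $a_k$ bounds the variation of the marginal costs of realization $k$ over the whole region. The realizations with $a_k=0$ are now collected into one linear term:
$$\bar F(\pi)=\Big(h+\sum_{k:\,a_k=0}\ell^k\Big)\cdot\pi+f_0(\pi)+\sum_{k:\,a_k\ne0}f_k(\pi)=\text{Min!}\tag{7}$$
This is again a flow problem.

**Theorem 1:** *Let $\bar\pi$ be an optimal solution of* (7). *If $\bar\pi\in P(v)$, then $\bar\pi$ is optimal for* (2). *Conversely, if $P(v)$ contains all optimal solutions of* (2), *then $\bar\pi\in P(v)$.*

**Proof:** If $a_k=0$ and $\pi\in P(v)$, then (6) gives $\partial f_k(\pi)=\{\ell^k\}$. Being polyhedral, $f_k$ is affine with gradient $\ell^k$ near $\pi$. As $P(v)$ is connected, $F$ and $\bar F$ differ by one constant on an open set $U\supset P(v)$. Local minima of convex functions are global, so a point of $U$ minimizes $F$ if and only if it minimizes $\bar F$. This proves the first assertion.

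For the second, let $\pi^*\in P(v)$ minimize $F$. Then the whole segment from $\pi^*$ to $\bar\pi$ minimizes $\bar F$. If $\bar\pi\notin P(v)$, the segment contains a point of $U\setminus P(v)$. That point minimizes $F$, contrary to the assumption. ∎

It remains to find a family $v$ whose region contains all optimal schedules and for which few of the $a_k$ are non-zero.

## 4. Sampling Step and Sequence of Flow Problems

Ties between realizations are dealt with first.

**Lemma 2:** *Let $k\ge1$. If $\partial_j^-f_k(\pi)\ne\partial_j^+f_k(\pi)$, then for some $l\ne j$ the difference $\pi_l-\pi_j$ is a combination of the lags of $D_k$ with coefficients $0,\pm1$.*

**Proof:** There are maximizers $w,w'$ in (3) with $g_j(w)\ne g_j(w')$. Decompose $w'-w$ *conformally*, i.e. into flows on simple paths and cycles which agree in sign with $w'-w$ on every arc, where the paths lead from vertices of positive net outflow to vertices of negative net outflow.

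One path flow $y$ joins $j$ and some $l\in V\setminus\{j\}$. Both $w+y$ and $w'-y$ are flows in $D_k$. Hence $\tau\cdot y+g(y)\cdot\pi=0$, which is the assertion. ∎

Replace $f_k(\pi)$ by $f_k(\pi+\varepsilon k\,(1,2,\dots,n))$ for $k\ge1$. This only changes lags. Let $\Lambda$ be the finite set of all combinations in lemma 2, formed from the original lags of all $D_k$. After the change, a kink of $f_k$ at $\pi$ in direction $e_j$ requires
$$\pi_l-\pi_j+\varepsilon k(l-j)\in\Lambda\quad\text{for some }l\ne j .$$
For all sufficiently small $\varepsilon>0$ this holds for at most one $k$, given $\pi$, $j$ and $l$. Therefore, for every $v$,
$$K=\{k\ge1\mid\partial_j^-f_k(v^j)\ne\partial_j^+f_k(v^j)\text{ for some }j\}\quad\text{has at most }n^2\text{ elements.}\tag{8}$$

The number $\varepsilon$ need not be known. Use a flow algorithm which only adds, subtracts and compares arc costs, such as that of ORLIN (1993). Then the procedures below perform only these operations on times. So times can be stored as expressions $\alpha+\beta\varepsilon$ and compared lexicographically.

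A given instance has only finitely many possible runs, and they coincide with the runs for every sufficiently small real $\varepsilon>0$. A schedule which is optimal for all such $\varepsilon$ gives, at $\varepsilon=0$, an optimal schedule of the original problem by continuity. From now on such an $\varepsilon$ is fixed, and (8) is assumed. Put $R=\{1,\dots,r\}\setminus K$.

The following objects are used only in the analysis. Let
$$b^i=\mathbf 1-ne_i ,\qquad i\in V.$$
For $\sigma\ge0$ fix a minimizer $\pi(i,\sigma)$ of $F(\pi)-\sigma b^i\cdot\pi$. The added term rewards the postponement of every other event relative to $i$ at rate $\sigma$.

Among the optimal flows of this problem let $w(i,\sigma)$ be the unique one of least Euclidean norm. Let $g^k(i,\sigma)$ be the net outflow vector of its part in $D_k$. Then
$$g^k(i,\sigma)\in\partial f_k(\pi(i,\sigma)),\qquad h+\sum_{k=0}^rg^k(i,\sigma)=\sigma b^i\in\partial F(\pi(i,\sigma)).\tag{9}$$

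**Lemma 3:** *For $0\le\sigma\le\Theta$, all $i,j\in V$ and all $k\ge0$ one has $g^k_j(i,\sigma)\ge g^k_j(j,\Theta)$.*

**Proof:** Put $w=w(j,\Theta)$ and $w'=w(i,\sigma)$, and decompose $w'-w$ conformally.

Suppose a cycle flow $y\ne0$ occurs. Then $w+y$ and $w'-y$ are feasible for the two respective problems. The sum of their objective values is that of $w$ and $w'$, so both are optimal. Moreover
$$\|w+y\|^2+\|w'-y\|^2=\|w\|^2+\|w'\|^2-2y\cdot(w'-w-y)\le\|w\|^2+\|w'\|^2 .$$
This contradicts the uniqueness of the optimal flows of least norm.

So only paths occur. The net outflow $\sigma b^i-\Theta b^j$ of $w'-w$ is non-positive outside $j$. Hence every path starts at $j$ and, being simple, does not return there. Its contribution to the net outflow at $j$ within $D_k$ is therefore non-negative. ∎

For $0<\theta\le\Theta$ call $v$ a *$(\theta,\Theta)$-bracket* if
$$\pi(j,\theta)\preceq_jv^j\preceq_j\pi(j,\Theta)\qquad\text{for all }j\in V.\tag{10}$$
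By lemma 1 (a) this property is kept when $\Theta$ is increased.

**Lemma 4:** *Let $v$ be a $(\theta,\Theta)$-bracket. Then $P(v)$ contains all optimal solutions of* (2). *For $i\in V$ and $0\le\sigma<\theta$ the vectors $x^k=g^k(i,\sigma)-\ell^k$, $k\in R$, satisfy*
$$0\le x^k_j\le a_k,\qquad\sum_{k\in R}x^k_j\le n\Theta\quad(j\in V),\qquad A:=\sum_{k\in R}a_k\le n^2\Theta.\tag{11}$$

**Proof:** Let $\pi$ be any schedule with $\sigma b^i\in\partial F(\pi)$. For $l\ne j$ one has $\sigma b^i_l\le\sigma<\theta=\theta b^j_l$. Lemma 1 (a) gives $\pi\preceq_j\pi(j,\theta)\preceq_jv^j$ for all $j$, so $\pi\in P(v)$. With $\sigma=0$ this is the first assertion. With $\pi=\pi(i,\sigma)$ and (6) it gives $x^k\ge0$ and $\sum_jx^k_j=a_k$.

For $k\in R$, the right half of (10) and lemma 1 (b) give
$$\ell^k_j=\partial^+_jf_k(v^j)\ge\partial_j^+f_k(\pi(j,\Theta))\ge g^k_j(j,\Theta).$$
By lemma 3, adding the terms with $k\notin R$ can only increase the following sum. With (9),
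$$\sum_{k\in R}x^k_j\le\sum_{k=0}^r\big(g^k_j(i,\sigma)-g^k_j(j,\Theta)\big)=\sigma b^i_j+(n-1)\Theta\le n\Theta .$$
Summation over $j$ bounds $A$. ∎

At the start no schedules are available. In place of (5), let $-\ell^k_j$ be the sum of the rates of the arcs of $D_k$ entering $j$. Put $a_k=-\sum_j\ell_j^k\le c$ and $K=\varnothing$. Every flow in $D_k$ has $g(w)\ge\ell^k$, so (11) holds for all $\sigma\ge0$ as soon as $\Theta\ge rc$. These *starting values* will be counted as a $(\theta,\Theta)$-bracket whenever $\Theta\ge rc$.

**Sampling step.** Given are a $(\theta,\Theta)$-bracket, a number $\eta$ with $0<3\eta<\theta$, and an odd number $J$. Put
$$N=\big\lceil3n^3(\Theta/\eta)^2\ln(64n^2)\big\rceil .$$
Perform a sweep. Then carry out the following trial $J$ times independently.

1. Draw $k_1,\dots,k_N$ independently from $R$, with probabilities $a_k/A$.
2. Form the function
$$\hat F(\pi)=\Big(h+\sum_{k\in R}\ell^k\Big)\cdot\pi+f_0(\pi)+\sum_{k\in K}f_k(\pi)+\sum_{t=1}^N\frac{A}{Na_{k_t}}\big(f_{k_t}(\pi)-\ell^{k_t}\cdot\pi\big).\tag{12}$$
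If $A=0$, the draws and the last sum are omitted.
3. For each $i\in V$ find a minimizer $\hat v^i$ of $\hat F(\pi)-2\eta\,b^i\cdot\pi$ with $\hat v^i_i=0$.

The new schedule $v^i$ is the coordinatewise median of the $J$ vectors $\hat v^i$.

The coefficients of the linear terms in (12) add up to $-A+A=0$. So step 3 consists of flow problems, each containing at most $N+n^2$ realizations.

The draws can be made during the sweep. Keep $JN$ places, and let a realization $k\in R$ with $a_k>0$ overwrite each place independently, with probability $a_k$ divided by the part of $A$ accumulated so far, including $a_k$. If the input is not in fact a bracket, a negative $a_k$ may be met. The procedure then reports failure.

**Theorem 2:** *Applied to a $(\theta,\Theta)$-bracket, the sampling step yields an $(\eta,3\eta)$-bracket with probability at least $1-2^{-J}$. The rates need not be integers.*

**Proof:** Consider one trial. Fix $i\in V$ and $\sigma\in\{\eta,3\eta\}$, and let $x^k$ be as in lemma 4. These vectors do not depend on the draws. By (9), the function $\hat F$ has at $\pi(i,\sigma)$ the subgradient $\sigma b^i+E$, where
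$$E=\sum_{t=1}^N\frac{A}{Na_{k_t}}\,x^{k_t}-\sum_{k\in R}x^k .$$

Since $x^k=0$ whenever $a_k=0$, the vector $E$ has mean zero, and it vanishes if $A=0$. Let $A>0$ and $j\in V$. By (11), the $j$-th coordinates of the $N$ independent summands lie in $[0,A/N]$, and their sum has mean at most $n\Theta$. Its variance is therefore at most $(A/N)n\Theta$. Bernstein's inequality, with $A\le n^2\Theta$ and $\eta<\Theta/3$, gives
$$\mathsf P(|E_j|\ge\eta)\le2\exp\Big(-\frac{N\eta^2}{2A(n\Theta+\eta/3)}\Big)\le2\exp\Big(-\frac{N\eta^2}{3n^3\Theta^2}\Big)\le\frac1{32n^2}.$$
There are $2n^2$ triples $(i,\sigma,j)$. So with probability at least $15/16$ all the errors are smaller than $\eta$ in absolute value.

In that case $\hat F$ has subgradients whose coordinates $l\ne i$ are

- less than $2\eta$ at $\pi(i,\eta)$,
- equal to $2\eta$ at $\hat v^i$,
- greater than $2\eta$ at $\pi(i,3\eta)$.

Lemma 1 (a), applied twice to $\hat F$, gives
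$$\pi(i,\eta)\preceq_i\hat v^i\preceq_i\pi(i,3\eta)\qquad\text{for all }i\in V.$$

As $\hat v^i_i=0$, this says that each coordinate of $\hat v^i$ lies in a fixed interval. The medians lie in the same intervals if more than half of the trials succeed. The probability that they do not is at most $2^J16^{-J/2}=2^{-J}$. ∎

The sampled function has to be accurate only at $2n$ fixed schedules, which are never computed. This is why the sample size involves neither $r$ nor the time data.

**Theorem 3:** *Let the rates of $D_1,\dots,D_r$ be integers. Let $\rho\ge4$, $0<\delta\le1/2$ and*
$$T=\lceil\log_\rho(rc)\rceil .$$
*There is a procedure with at most $T+1$ rounds which returns an optimal solution of* (2) *with probability at least $1-\delta$ and otherwise reports failure.*

*Each round consists of one sweep and $O(n\log(T/\delta))$ flow problems which can be solved independently of each other. Each of these problems contains $O(\rho^2n^3\log n)$ realizations. At any time $O(\rho^2n^3\log n\,\log(T/\delta))$ realizations are stored.*

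**Proof:** Put $\theta_t=rc\,\rho^{-t}$, and let $J$ be the least odd integer with $J\ge\log_2(T/\delta)$. The starting values count as a $(\theta_0,3\theta_0)$-bracket.

In round $t=1,\dots,T$ apply the sampling step with $\eta=\theta_t$. Then $3\eta<\theta_{t-1}$ and $\Theta/\eta=3\rho$, which gives the stated sizes. By theorem 2, with probability at least $1-T2^{-J}\ge1-\delta$ the result is a $(\theta_T,3\theta_T)$-bracket $v$, where $\theta_T\le1$.

In the last round perform a sweep at $v$. Report failure if more than $4n^2$ of the $a_k$ are non-zero. Otherwise solve (7). Return its solution if it lies in $P(v)$, and report failure if it does not. By theorem 1 a returned schedule is always optimal.

Suppose $v$ is a $(\theta_T,3\theta_T)$-bracket. By lemma 4 the $a_k$, $k\in R$, are non-negative integers with sum at most $3n^2$. With (8), at most $4n^2$ of all the $a_k$ are non-zero. Again by lemma 4, $P(v)$ contains all optimal schedules. By theorem 1 the final test succeeds. ∎

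Repeating the procedure after a failure gives an optimum with certainty, in an expected number of at most $2(T+1)$ rounds. For an empirical distribution with integer prices at most $q$, the choice $\rho=m^2$ gives at most $3+\log_4(rq)$ rounds per attempt, for every project network.

## 5. Empirical Distributions

Assume now that the pairs $(k,D_k)$ are listed in a uniformly random order, which is the same in all sweeps. Independent observations from any one distribution have this property, provided the indices $k$ used to break ties are assigned at random and recorded with them. A part of the list can then stand in for the whole, and many sampling steps fit into one sweep.

**Theorem 4:** *Let $r\ge4$, let the rates of $D_1,\dots,D_r$ be integers, and let the list be in random order. For $\rho\ge4$ there is a procedure with*
$$O\Big(\log\log r+\frac{\log(mc)}{\log\rho}\Big)$$
*sweeps which returns an optimal solution of* (2) *with probability at least $3/4$ and otherwise reports failure. Each of its flow problems contains $O(\rho^2n^3\log n)$ realizations, and $O(\rho^2n^3\log n\,\log\log(rc))$ realizations are stored.*

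In particular, $\rho=4mc$ gives $O(\log\log r)$ sweeps.

**Proof:** Put $L=\lceil\log_{16}(rc)\rceil$. If $r<L$, then $L=O(\log 2c)$ and theorem 3 suffices. Otherwise mark $L$ consecutive blocks of $s=\lfloor r/L\rfloor$ list positions each, and put $\kappa=r/s\le2L$. Call a $(\theta,16\theta)$-bracket a bracket *of level $\theta$*. All levels below are powers of $16$.

*A property of the order.* Fix $j\in V$ and normalize $\pi_j=0$. For each $l\ne j$, lemma 2 names at most $r3^m$ critical values of $\pi_l$. They cut the space into at most $(r3^m+1)^{n-1}$ open boxes.

On each box every $\partial_jf_k$ exists. It is continuous there by convexity and takes finitely many values, so it is constant. For any $\pi$ and small $t>0$, the point $\pi-te_j$ lies in an open box and $\partial_j^-f_k(\pi)=\partial_jf_k(\pi-te_j)$ for all $k\ge1$. Hence there are at most $M=n^2(L+1)(r3^m+1)^{n-1}$ vectors $\Delta\in\mathbb R^r$ of the form
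$$\Delta_k=g_j^k(i,\sigma)-\partial_j^-f_k(\pi),\qquad i,j\in V,\quad\sigma\in\{1,16,\dots,16^L\},\quad\pi\in\mathbb R^V .$$
This family does not depend on the order, and $|\Delta_k|\le c$.

The set $I$ of indices in a given block is a uniformly random $s$-subset. Bernstein's inequality remains valid for sampling without replacement, by theorem 4 of HOEFFDING (1963). Apply it with variance bound $2Lc\|\Delta\|_1$ and the bound $4Lc$ for the centred summands. With $H=\ln(16LM)$ it gives
$$\Big|\kappa\sum_{k\in I}\Delta_k-\sum_{k=1}^r\Delta_k\Big|\le2\sqrt{LcH\|\Delta\|_1}+3LcH\tag{13}$$
except with probability $2e^{-H}$. So with probability at least $7/8$, (13) holds for all blocks and all $\Delta$ simultaneously. Fix such an order, and put $B=18ncLH$.

*One phase.* Let a bracket of level $\theta$ be given, with $2(16B)^2<\theta\le16^{L-1}$. Throughout the phase let $\tilde\ell^k$ denote the vectors (5) of this bracket. They can be recomputed whenever $D_k$ is read.

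Two sampling steps with $\Theta/\eta=256$ lead to level $\theta/256$. The first of their two sweeps also provides $\sum_k\tilde\ell^k$. For a block $I$ define
$$F_I(\pi)=\Big(h+\Pi\Big(\sum_{k=1}^r\tilde\ell^k-\kappa\sum_{k\in I}\tilde\ell^k\Big)\Big)\cdot\pi+f_0(\pi)+\kappa\sum_{k\in I}f_k(\pi),$$
where $\Pi$ subtracts from a vector the mean of its coordinates. This is a problem of the form (2) which satisfies (8). Let $\pi_I(j,\sigma)$ denote its schedules corresponding to $\pi(j,\sigma)$.

Let $\sigma$ be a power of $16$ with $1\le\sigma<\theta$, and put $x^k=g^k(i,\sigma)-\tilde\ell^k$ for all $k\ge1$. By (9), $F_I$ has at $\pi(i,\sigma)$ the subgradient
$$\sigma b^i+\Pi\Big(\kappa\sum_{k\in I}x^k-\sum_{k=1}^rx^k\Big).\tag{14}$$
By (8) and (11), $\sum_k|x_j^k|\le16n\theta+n^2c\le9n^2c\theta$. So the right side of (13) is at most $9ncLH\sqrt\theta$. The map $\Pi$ at most doubles the maximum norm. Hence (14) differs from $\sigma b^i$ by at most $B\sqrt\theta$ in each coordinate.

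Now start a third sweep. Suppose that on reaching block $I$ the current bracket has level $\theta'\le\theta/256$, and that $\theta'>16B\sqrt\theta$. Then the error in (14) is less than $\theta'/16$ for $\sigma=\theta'/16,\ \theta',\ 16\theta'$. Lemma 1 (a), applied to $F_I$, gives for every $j$
$$\pi(j,\theta'/16)\preceq_j\pi_I(j,\theta'/8),\qquad\pi_I(j,\theta'/2)\preceq_j\pi(j,\theta'),\qquad\pi(j,16\theta')\preceq_j\pi_I(j,32\theta').\tag{15}$$

By the last two relations, the current family is a $(\theta'/2,32\theta')$-bracket for $F_I$. Apply the sampling step to $F_I$ with $\eta=\theta'/8$, so that again $\Theta/\eta=256$. It reads only block $I$, and the linear term of $F_I$ is accumulated during the same reading. If the step succeeds, it yields a $(\theta'/8,\theta'/2)$-bracket for $F_I$. By the first two relations in (15), this is a bracket of level $\theta'/16$ for $F$.

The $L$ blocks suffice to repeat this until the level is at most $16B\sqrt\theta$. Thus a phase of three sweeps replaces $\theta/(16B)^2$ by at most its square root.

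*The whole procedure.* One sampling step from the starting values, with $\theta=\Theta=16^L$, gives level $16^{L-1}\le rc$. At this level $\theta/(16B)^2\le r$. After at most $\lceil\log_2\log_2r\rceil$ phases the level is at most $2(16B)^2$.

Finish as in theorem 3, with $\Theta/\eta\le16\rho$. This takes $O(1+\log_\rho B)$ further sweeps, and $\log B=O(\log(mc)+\log\log r)$.

Each sampling step divides $\theta$ by at least $4$, so there are at most $2L$ of them. They use fresh random numbers. Take for $J$ the least odd integer with $J\ge\log_2(16L)$. Then all steps succeed with probability at least $7/8$. Together with (13) this gives the probability $3/4$. ∎

## 6. Examples

**A project with two activities.** The first activity starts at $\pi_1$. The second starts at $\pi_2$, or when the first has finished if that is later. Completion is promised for $\pi_3$. Put $\alpha=\pi_3-\pi_1$ and $\beta=\pi_3-\pi_2$.

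Let the first stage cost $3\alpha+3\beta$, subject to $0\le\beta\le\alpha\le30$. Let late completion be charged at rate $2$ in each realization $(Y_1,Y_2)$, so that
$$f_k(\pi)=2\max\{0,\ Y_1+Y_2-\alpha,\ Y_2-\beta\}.$$
This recourse is not simple. Tab. 1 shows five realizations and a sweep at
$$v^1=(-1,5,10),\qquad v^2=(0,4,10),\qquad v^3=(0,5,9).$$

Tab. 1

| $k$ | $(Y_1,Y_2)$ | $\ell^k$ | $a_k$ |
|---|---|---|---|
| 1 | (11, 4) | (2, 0, −2) | 0 |
| 2 | (1, 9) | (0, 2, −2) | 0 |
| 3 | (3, 2) | (0, 0, 0) | 0 |
| 4 | (8, 2) | (0, 0, −2) | 2 |
| 5 | (2, 5) | (0, 0, −2) | 2 |

Problem (7) keeps only realizations 4 and 5:
$$\bar F=\alpha+\beta+f_4+f_5\ge\alpha+2(10-\alpha)_++\beta+2(5-\beta)_+\ge15 .$$
Equality holds at $\bar\pi=(0,5,10)$, which lies in $P(v)$. By theorem 1 this schedule is optimal. Its cost is $63$.

**The dependence on $r$.** For $n=2$ and $f_k(\pi)=|\pi_2-\pi_1-y_k|$, problem (2) asks for a median of $y_1,\dots,y_r$. With a memory of $(\log r)^{O(1)}$ bits, every randomized algorithm for the median needs

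- $\Omega(\log r/\log\log r)$ sweeps in the worst order, by GUHA/McGREGOR (2009),
- $\Omega(\log\log r)$ sweeps in random order, by CHAKRABARTI/JAYRAM/PĂTRAŞCU (2008).

For fixed $m$ and $c$, theorem 3 with $\rho=4\log_2r$ and theorem 4 attain these orders while storing $(\log r)^{O(1)}$ realizations.

**General linear recourse.** The network structure cannot be dropped. For every constant $\gamma\ge1$ there are two-stage linear programs with $n$ first-stage variables, $r=n^{O(1)}$ equally likely realizations and integer coefficients of size $O(\log^2n)$ with the following property. Any algorithm which has $n^\gamma$ bits of memory and finds the optimum with probability $2/3$ needs $\Omega(n/\log n)$ sweeps. For network recourse with $r$ and $c$ polynomial in $n$, theorem 3 needs only $O(\log n)$.

To see this, take a large integer $\nu$ and put $d=\lceil(\gamma+3)\log_2\nu\rceil$. Let $\varphi_1,\dots,\varphi_\nu$ map $\{0,1\}^d$ into itself. The variables are $x^1,\dots,x^\nu\in[0,1]^d$, so $n=\nu d$, and $x^0=0$. For each $t$ and each $y\in\{0,1\}^d$ there is a realization with recourse cost
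$$\big(\|x^t-\varphi_t(y)\|_1-d\,\|x^{t-1}-y\|_1\big)_+ .$$
The expression in parentheses is affine on the cube.

If all these costs vanish, induction gives $x^t=\varphi_t(x^{t-1})$ for all $t$. Conversely this sequence has cost zero, because $d\|x^{t-1}-y\|_1\ge d$ for $y\ne x^{t-1}$. So it is the unique optimum.

Let one player know a map which serves as $\varphi_t$ for all odd $t$, and a second player a map for all even $t$. By the pointer chasing theorem of YEHUDAYOFF (2020), any protocol with fewer than $\nu$ messages which finds $x^\nu$ with probability $2/3$ exchanges at least $\Omega(2^d/\nu)-\nu d$ bits. Here this is $\Omega(\nu^{\gamma+2})$.

List the realizations with odd $t$ first. An algorithm with fewer than $\nu/2$ sweeps then gives such a protocol, in which the players pass the memory back and forth. It uses at most $\nu n^\gamma=O(\nu^{\gamma+1}\log^\gamma\nu)$ bits, which is impossible for large $\nu$.
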